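# SMOOTHED EMPIRICAL MEASURES OF PROCESSES WITH A DENSITY: A SHORT PROOF OF CONVERGENCE IN NESTED DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug and Pichler proved that the kernel-smoothed empirical measure of a sufficiently regular process converges in nested distance, in probability. We give a short and self-contained proof. The mass that a stagewise maximal coupling leaves in place is a finite product of minima of conditional densities. We evaluate this product along one additional, independent path and apply dominated convergence. The argument needs neither uniform estimates of conditional densities nor the comparison between adapted and ordinary total variation used in later work. It gives convergence in $r$th mean for the nested distance of order $r$ under three assumptions: the i.i.d. paths have a density on $\mathbb R^M$, this density and the kernel have finite $r$th moments, and the bandwidths satisfy $h_n\to0$ and $nh_n^M\to\infty$. This contains the original theorem.

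**Key words.** nested distance, adapted Wasserstein distance, kernel density estimation, maximal coupling

**AMS subject classifications.** 90C15, 60B05, 62G07

## 1. Introduction.

Decisions in a multistage stochastic program depend on the history observed so far. A model built from data therefore has to reproduce the conditional distributions of the underlying process. The nested distance, also called the adapted Wasserstein distance, measures the quality of a model in this sense (cf. Pflug [10] and Pflug and Pichler [11]).

Pflug and Pichler [12] show that the empirical measure of $n$ observed paths is in general inconsistent for this distance. Their main result [12, Theorem 4] states that convolution with a kernel restores convergence in probability. It assumes that the density is bounded above and away from zero on a compact convex support and continuous in its interior, that the transition laws are Lipschitz in the history, and that the bandwidths decrease suitably. The proof derives uniform convergence of the estimated transition laws from a uniform limit theorem for kernel estimators. It then propagates the errors by backward induction.

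Later work passes through total variation. Eckstein and Pammer [6, Lemma 3.5] prove, by induction over the $T$ stages, that the adapted total variation distance is at most $2^T-1$ times the ordinary one. Acciaio, Hou, and Pammer [1] obtain the sharp constant $2T-1$. Hou [8] and Blanchet et al. [4] combine inequalities of this type with a separate analysis of the smoothing error. For the Gaussian kernel and a particular bandwidth sequence, Hou obtains almost sure convergence for every law with a finite first moment. A different estimator, based on a grid, is studied by Backhoff et al. [2].

The shortest proof of [12, Theorem 4] that we can assemble from this literature, for a compactly supported kernel, has three parts:

(a) couple the two processes maximally at each stage;

(b) bound the probability that the coupled paths separate by a multiple of the total variation distance [6];

(c) use the consistency of kernel estimators in $L^1$ (cf. Devroye [5]).

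Part (b) carries the multistage difficulty, as it converts information on joint laws into information on conditional laws. We show that it can be left out. Relative to the true law, the mass on which the coupled paths agree has the density
$$\prod_{t=1}^T\min\left\{1,\ \frac{\text{estimated transition density at stage }t}{\text{true transition density at stage }t}\right\}.$$
Along a path drawn from the true law all denominators are positive, and each factor tends to 1 in probability. Since the product is bounded by 1, dominated convergence finishes the proof. No error has to be carried from one stage to the next. The assumptions on the support, on the bounds and continuity of the density, and on the transition laws are never used.

The two lemmas below are known, and we prove both in full. The contribution is the direct passage from them to the theorem. It adapts the argument of Scheffé [13], which Glick [7] extended to random density estimates.

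**Outline of the paper.** Section 2 fixes the notation. Section 3 treats kernel estimates at a random point, and section 4 constructs the coupling. Section 5 states and proves the main theorem, and section 6 is a summary.

## 2. The nested distance and conditional densities.

Paths are elements of $\Xi=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_T}=\mathbb R^M$, which carries an arbitrary norm $\|\cdot\|$. The deterministic starting value is omitted. We write $x_{1:t}=(x_1,\dots,x_t)$ and $x_{<t}=x_{1:t-1}$. The sigma algebra $\Sigma_t$ is generated by $x_{1:t}$, and $\Sigma_0$ is trivial. All measures on $\Xi$ are considered with this filtration.

DEFINITION 1 (nested distance [11, 12]). *For probability measures $P$ and $Q$ on $\Xi$ and $r\ge1$,*
$$\mathsf{dl}_r(P,Q)^r:=\inf_\pi\iint\|x-y\|^r\,\pi(\mathrm dx,\mathrm dy).$$
*Here $\pi$ ranges over the probability measures on $\Xi\times\Xi$ which satisfy, almost surely,*
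$$
\begin{aligned}
\pi(A\times\Xi\mid\Sigma_t\otimes\Sigma_t)(x,y)&=P(A\mid\Sigma_t)(x),\\
\pi(\Xi\times A\mid\Sigma_t\otimes\Sigma_t)(x,y)&=Q(A\mid\Sigma_t)(y)
\end{aligned}\tag{1}
$$
*for all Borel sets $A$ and all $t=0,\dots,T$.*

**Conventions.** A *density* is a Borel probability density with respect to Lebesgue measure. For a density $f$ on $\Xi$ we denote the marginal densities by $f(x_{1:t}):=\int f(x)\,\mathrm dx_{t+1}\cdots\mathrm dx_T$, with value 1 for $t=0$. We put
$$f(x_t\mid x_{<t}):=\frac{f(x_{1:t})}{f(x_{<t})}\tag{2}$$
if $0<f(x_{<t})<\infty$. Otherwise $f(\cdot\mid x_{<t})$ is some fixed density on $\mathbb R^{m_t}$. Then $\prod_{s>t}f(x_s\mid x_{<s})$ is a conditional density of $(x_{t+1},\dots,x_T)$ given $\Sigma_t$. For $t=0$ this product equals $f$ almost everywhere.

## 3. Kernel estimates at a random point.

A *kernel* is any density $k$ on $\mathbb R^m$. For $h>0$ let $k_h(x):=h^{-m}k(x/h)$. Given i.i.d. observations $\xi_1,\xi_2,\dots$ with density $f$ on $\mathbb R^m$ and bandwidths $h_n>0$, the kernel estimator is
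$$\hat f_n(x):=\frac1n\sum_{i=1}^nk_{h_n}(x-\xi_i).\tag{3}$$
It is the density of $\hat P_n*k_{h_n}$, where $\hat P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i}$ is the empirical measure.

The next lemma is a classical consistency statement (cf. Parzen [9] and Devroye [5]). Its proof is the usual computation of bias and variance, with a truncation to admit unbounded kernels.

LEMMA 1. *Let $X$ have density $f$ and be independent of the observations. If $h_n\to0$ and $nh_n^m\to\infty$, then $\hat f_n(X)\to f(X)$ in probability.*

*Proof.* Write $h=h_n$, $c=(nh^m)^{1/2}$, and $\ell=\min\{k,c\}$. Since $c\to\infty$, we have $\int(k-\ell)\to0$. Let $\bar f_n$ be given by (3) with $\ell$ in place of $k$, so that $\mathbb E\bar f_n=f*\ell_h$. Then
$$
\begin{aligned}
\mathbb E\|\hat f_n-\bar f_n\|_{L^1}&=\int(k-\ell),\\
\mathbb E\|\bar f_n-f*\ell_h\|_{L^2}^2&=\int\operatorname{var}\bar f_n(x)\,\mathrm dx\le\frac1{nh^m}\int\ell^2\le\frac1c,\\
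\|f*\ell_h-f\|_{L^1}&\le\int(k-\ell)+\int k(z)\,\|f(\cdot-hz)-f\|_{L^1}\,\mathrm dz.
\end{aligned}
$$
All three quantities tend to 0, the last one by continuity of translation in $L^1$ and dominated convergence.

Fix $\varepsilon>0$ and put $p_n(x):=\Pr(|\hat f_n(x)-f(x)|>\varepsilon)$. Markov's inequality, applied to the three differences, gives $\int p_n\to0$. As $p_n\le1$, dominated convergence (in measure) yields $\Pr(|\hat f_n(X)-f(X)|>\varepsilon)=\int p_nf\to0$. ∎

## 4. A bound for the nested distance in terms of conditional densities.

We apply the classical maximal coupling at each stage. A coupling of this kind is used in [6]. The product formula for its diagonal part appears in Acciaio, Hou, and Pammer [1, Lemma 3.2] and in Beiglböck and Zona [3, Lemma 2.1]. These authors also prove that the coupling is optimal for the adapted total variation. We only need that it is feasible.

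LEMMA 2. *Let $P$ and $Q$ have densities $f$ and $g$ on $\Xi$, and put*
$$w(x):=\prod_{t=1}^T\min\{f(x_t\mid x_{<t}),\,g(x_t\mid x_{<t})\}.\tag{4}$$
*Then $w\le\min\{f,g\}$ almost everywhere and, for every $r\ge1$,*
$$\mathsf{dl}_r(P,Q)^r\le2^{r-1}\int\|x\|^r\,(f+g-2w)(x)\,\mathrm dx.\tag{5}$$

*Proof.* For densities $p$ and $q$ on the same space let $a=\min\{p,q\}$. The measure
$$a(u)\,\mathrm du\,\delta_u(\mathrm dv)+\frac{(p-a)(u)\,(q-a)(v)}{1-\int a}\,\mathrm du\,\mathrm dv\tag{6}$$
has marginal densities $p$ and $q$. The second term is read as zero if $\int a=1$.

For $t=1,\dots,T$ in turn, draw $(x_t,y_t)$ from (6) with $p=f(\cdot\mid x_{<t})$ and $q=g(\cdot\mid y_{<t})$. Formula (6) depends measurably on the histories, so this defines a law $\pi$ on $\Xi\times\Xi$. Given both histories, $x_s$ has the density $f(\cdot\mid x_{<s})$, which does not involve $y$. Integrating out the stages $T,T-1,\dots,t+1$ therefore shows that, given $\Sigma_t\otimes\Sigma_t$, the vector $(x_{t+1},\dots,x_T)$ has the density $\prod_{s>t}f(x_s\mid x_{<s})$. This is the first condition in (1). The second follows by symmetry.

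Keeping only the first term of (6) at every stage gives the measure
$$\pi_0(\mathrm dx,\mathrm dy)=w(x)\,\mathrm dx\,\delta_x(\mathrm dy).$$
It has transportation cost zero. The remainder $\pi-\pi_0$ is a nonnegative measure with marginal densities $f-w$ and $g-w$. Integrating $\|x-y\|^r\le2^{r-1}(\|x\|^r+\|y\|^r)$ against the remainder gives (5). ∎

## 5. Convergence of the nested distance in mean and in probability.

We can now state the main result.

THEOREM 1. *Let $r\ge1$, and let $\xi_1,\xi_2,\dots$ be i.i.d. paths with law $P$ on $\Xi=\mathbb R^M$. Suppose that*

(i) *$P$ has a density $f$ with $\int\|x\|^rf(x)\,\mathrm dx<\infty$,*

(ii) *the kernel $k$ satisfies $\int\|z\|^rk(z)\,\mathrm dz<\infty$, and*

(iii) *$h_n\to0$ and $nh_n^M\to\infty$.*

*Then*
$$\mathbb E\big[\mathsf{dl}_r(P,\hat P_n*k_{h_n})^r\big]\to0.$$
*In particular, $\mathsf{dl}_r(P,\hat P_n*k_{h_n})\to0$ in probability.*

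*Proof.* We may assume that $h_n\le1$. Let $X$ and $Z$ have densities $f$ and $k$ and be independent of each other and of the observations.

Integrating (3) over the stages after $t$ shows that $\hat f_n(x_{1:t})$ is itself a kernel estimator of $f(x_{1:t})$. Its kernel is the corresponding marginal of $k$, and its dimension $m=m_1+\dots+m_t$ satisfies $nh_n^m\ge nh_n^M\to\infty$. By Lemma 1,
$$\hat f_n(X_{1:t})\to f(X_{1:t})\quad\text{in probability},\qquad t=1,\dots,T.$$
Each limit lies in $(0,\infty)$ almost surely, because it is the density of $X_{1:t}$ evaluated at $X_{1:t}$. We may therefore pass to the limit in the quotients (2). With $w_n$ denoting the function (4) for $g=\hat f_n$, this gives
$$W_n:=\frac{w_n(X)}{f(X)}=\prod_{t=1}^T\min\left\{1,\frac{\hat f_n(X_t\mid X_{<t})}{f(X_t\mid X_{<t})}\right\}\to1\quad\text{in probability}.$$

Now take expectations in (5). Since $\mathbb E\hat f_n=f*k_{h_n}$ is the density of $X+h_nZ$, Fubini's theorem gives
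$$\mathbb E\big[\mathsf{dl}_r(P,\hat P_n*k_{h_n})^r\big]\le2^{r-1}\,\mathbb E\Big[\|X\|^r+\|X+h_nZ\|^r-2\|X\|^rW_n\Big].$$
The expression in the bracket on the right tends to 0 in probability. As $0\le W_n\le1$, its absolute value is at most $2(\|X\|+\|Z\|)^r$, which is integrable. Dominated convergence proves the first assertion, and Markov's inequality gives the second. ∎

The right-hand side of (5) with $g=\hat f_n$ is a measurable function of the sample. The proof thus needs no measurability of the distance itself, whose expectation may be read as an outer expectation.

COROLLARY 1 (Pflug and Pichler [12, Theorem 4]). *Let $P$ have a density which is bounded above and away from zero on a compact convex support and continuous in its interior. Let the transition laws of $P$ be Lipschitz in the history with respect to the Wasserstein distance. Let $k$ be a compactly supported kernel or, more generally, a kernel with a finite first moment. Suppose that*
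$$h_n\to0,\qquad\frac{nh_n^M}{|\log h_n|}\to\infty,\qquad\frac{|\log h_n|}{\log\log n}\to\infty,\qquad nh_n^M\to\infty.$$
*Then $\Pr\big(\mathsf{dl}_1(P,\hat P_n*k_{h_n})>\varepsilon\big)\to0$ for every $\varepsilon>0$.*

*Proof.* A compactly supported density has a finite first moment, so Theorem 1 applies with $r=1$. ∎

*Remark 1 (the kernel).* The kernel in [12, Theorems 3 and 4] is called regular, and the underlying result [12, Theorem 2] takes it to be nonnegative and compactly supported. Corollary 1 covers every kernel for which the conclusion can hold. Indeed, if $k$ has no finite first moment, then neither has $\hat P_n*k_{h_n}$, and its distance to a compactly supported $P$ is infinite.

*Remark 2 (unbounded processes).* With moment weights, the adapted total variation is not bounded by a universal multiple of the ordinary one [1, Example 3.7]. The comparison inequalities in [1, 8] accordingly involve bounds on conditional moments. The proof above makes no such comparison, so it treats bounded and unbounded processes alike.

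*Remark 3 (scope).* Theorem 1 requires a density and gives no rate. For laws without a density see [2, 8], and for rates under further assumptions see [1, 4, 8]. The auxiliary statement [12, Theorem 3], which is uniform over all histories, is neither used nor reproved here.

## 6. Summary.

The convergence theorem of Pflug and Pichler follows from one explicit coupling, one computation of bias and variance, and dominated convergence. The estimated transition densities only have to be accurate along a typical path of the true process, and there they are quotients of ordinary kernel estimates with positive limits. A density, finite moments of the process and the kernel, and the conditions $h_n\to0$ and $nh_n^M\to\infty$ are therefore sufficient.
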